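# OPTIMAL REGRET UP TO A BOUNDED TERM IN REGULAR SCHEDULING PROBLEMS WITH ORDER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

A machine spends $N$ periods on $J$ Markovian jobs, which must be taken in a fixed order and depend on an unknown parameter $\theta$. The least regret is known to be $r(\theta)\log N+o(\log N)$. We find all of its unbounded terms at *regular* parameter values, where the linear program defining $r(\theta)$ is nondegenerate and its binding constraints come singly or in suitably placed pairs. The chains are assumed to be uniformly ergodic and identifiable, with bounded smooth log likelihood ratios. Among strategies that spend bounded expected time beyond the optimal job, the least regret is then
$$r(\theta)\log N+\sum_{k=1}^{J-2}\kappa_k(\theta)(\log N)^{2^{-k}}+\beta(\theta)\log\log N+O(1),$$
with explicit coefficients. The lower bound holds pointwise for finite parameter spaces and for local averages otherwise. One strategy attains the expansion at all regular values and is first-order efficient everywhere. All $J-2$ fractional powers can occur together.

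## 1. Introduction

Suppose that jobs $1,\dots,J$ share one machine for $N$ periods. The job in service moves as a Markov chain and pays a reward in each period. The operator may pass to a later job at any time, but can never go back. The transition laws depend on an unknown $\theta$, so an inferior job has to be kept until there is strong evidence that a better one lies ahead.

Fuh and Hu (2000) bounded the regret asymptotically from below by $r(\theta)\log N$, where $r(\theta)$ is the value of a linear program. They attained this bound with mixture likelihood ratio tests under a monotonicity condition. Chan, Fuh and Hu (2006, 2007) dispensed with that condition when the first job identifies $\theta$. These results leave an error $o(\log N)$.

Under the assumptions and regularity conditions of Section 2, we reduce the error to $O(1)$. This is also the accuracy with which the regret represents the actual loss of reward. Two kinds of terms appear.

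The term $\beta\log\log N$ is the cost of not knowing $\theta$. Only those directions in which $\theta$ can move without moving a least favorable alternative contribute to it. The strategy of Fuh and Hu pays for all directions, and can therefore exceed the optimum by an unbounded amount even when it is first-order efficient.

The fractional powers come from the order constraint. If two alternatives are to be rejected at the same moment, random fluctuations leave an imbalance of order $(\log N)^{1/2}$ between the two log likelihood ratios. Earlier jobs are no longer available to correct it. A later job may do so in time of order $(\log N)^{1/2}$, but it leaves a new imbalance of order $(\log N)^{1/4}$, and so on. We compute the cost of every step and prove that it cannot be avoided.

Section 2 gives the model and the coefficients. The lower bound is proved in Section 3 and is attained in Section 4. Section 5 contains examples. The Appendix proves the estimates for stopped Markov random walks on which both bounds rest.

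## 2. The model

### 2.1. *Jobs and strategies*

Job $j$ produces a Markov chain $X_{j0},X_{j1},\dots$ on a general state space, with a fixed initial state and transition density $p_j(x,y;\theta)$, $\theta\in\Theta$. The chains are independent. Rewards are bounded, and $\mu_j(\theta)$ is the stationary mean reward of job $j$.

For each $N$, a strategy specifies processing times $T_1,\dots,T_J\ge0$ with sum $N$. Each $T_j$ is a stopping time for job $j$, given the earlier observations and any auxiliary randomization.

Throughout, $L=\log N$ and $N\ge3$. At a given moment, $n_j$ is the number of observations taken from job $j$, $\ell$ is the log likelihood of all observations so far, and $\hat\theta$ maximizes $\ell$ over $\Theta$. We write $I_j(\theta,\lambda)$ for the stationary mean under $\theta$ of $\log[p_j(\cdot\,;\theta)/p_j(\cdot\,;\lambda)]$.

### 2.2. *Optimality criterion*

Put $\Delta_j=\max_i\mu_i-\mu_j$. Let $\Theta_j$ be the set on which $j$ is the first optimal job, and $\bar\Theta_j$ its closure. The regret is
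$$R_N(\theta)=\sum_j\Delta_j(\theta)E_\theta T_j .$$
Call a strategy *safe* if
$$\sup_N\ \max_{j<J}\ \sup_{\lambda\in\Theta_j}E_\lambda(T_{j+1}+\dots+T_J)<\infty. \tag{2.1}$$
This is the uniform version of requirement (3.4) in Fuh and Hu's definition of efficiency, and their strategy satisfies it. For finite $\Theta$ the two requirements coincide.

For $\theta\in\Theta_{l+1}$, the first-order constant $r(\theta)$ is the value of the following problem, with $r=0$ if $l=0$.

PROBLEM A. *Minimize $\sum_{j\le l}\Delta_j(\theta)z_j$ over $z\ge0$, subject to*
$$\sum_{i\le j}z_iI_i(\theta,\lambda)\ge1\qquad\text{for all }\lambda\in\bar\Theta_j,\ j\le l .$$

### 2.3. *Assumptions*

A1. $\Theta$ is a compact subset of a bounded open convex set $O\subset\mathbb R^d$. The chains are defined for $\theta\in O$. They converge to stationarity in total variation at a geometric rate, uniformly in $\theta$ and in the initial state.

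A2. The set $\{p_j>0\}$ does not depend on $\theta$. On it, $\log p_j$ has continuous, uniformly bounded $\theta$-derivatives of orders one to four. Each $\mu_j$ is Lipschitz.

A3. $\Theta_1\neq\varnothing$. For distinct $\theta,\lambda\in\Theta$, every $I_j(\theta,\lambda)$ is positive, and $I_1(\theta,\lambda)\ge c|\theta-\lambda|^2$ for a fixed $c>0$.

A finite $\Theta$ is included as the case $d=0$, with $O=\Theta$ and the discrete metric. Then A2 means that the log likelihood ratios are bounded, small balls are single points, and terms containing derivatives are absent. Under A3 the bad sets of Fuh and Hu are empty.

We use two standard consequences of A1 and A2. First, the Poisson equation for a bounded centered function has a bounded solution [see Meyn and Tweedie (1993), Chapter 17]. Hence a sum $S_n$ of bounded functions of successive transitions, with stationary mean zero, is within a constant of a martingale with bounded increments. For bounded stopping times $\tau$ and $\delta>0$, it follows that
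$$ES_\tau=O(1),\qquad ES_\tau^2\le C(1+E\tau),\qquad \sup_n(|S_n|-\delta n)\text{ has an exponential tail}. \tag{2.2}$$
These statements also hold conditionally for sums started at a stopping time.

Second, the transition operator is $C^3$ in $\theta$ in operator norm, and so are the stationary law and the solution operator of the Poisson equation. Thus $I_j$ has bounded derivatives up to order three, and the asymptotic variances below are Lipschitz in $\theta$. The Fisher information of job $j$ is $\mathcal I_j(\theta)=\nabla_\lambda^2I_j(\theta,\lambda)|_{\lambda=\theta}$. By A3, $\mathcal I_1$ is positive definite at interior points.

### 2.4. *Binding alternatives*

An interior point of $\Theta_{l+1}$, $l\ge1$, is *regular* if R1–R4 hold on a neighborhood of it. The first two conditions say that Problem A is nondegenerate.

R1. Problem A has a unique solution $z(\theta)$, which is Lipschitz. Put $K_j(\theta,\lambda)=\sum_{i\le j}z_i(\theta)I_i(\theta,\lambda)$. There are finitely many $C^2$ maps $\theta\mapsto\lambda_a(\theta)\in\bar\Theta_{j(a)}$, with $j(a)\le l$ and constant ranks $d-d_a$, such that $K_{j(a)}(\theta,\lambda_a)=1$ and
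$$K_j(\theta,\lambda)\ge1+c\min_{a:\,j(a)=j}|\lambda-\lambda_a|^2\qquad(\lambda\in\bar\Theta_j,\ j\le l).$$
An empty minimum is read as 1.

We call $a$ a *binding alternative* and $j(a)$ its *deadline*. Job $j$ is *used* if $z_j>0$. Job 1 is always used. Put $I_{ja}=I_j(\theta,\lambda_a)$ for $j\le j(a)$, and $I_{ja}=0$ otherwise.

R2. The set of used jobs is constant, and the vectors $(I_{ja})_{j\text{ used}}$ are linearly independent. There are multipliers $y_a>0$ such that $s_j=\Delta_j-\sum_ay_aI_{ja}$ is zero for used jobs and positive for the other jobs $j\le l$.

It follows that $r=\sum_ay_a$. Say that $a$ is *owned* by the last used job $j\le j(a)$.

R3. List the numbers of alternatives owned by the successive used jobs. The list consists of any number of blocks $(1)$ and $(0,2)$, followed by any string of zeros and ones.

A block $(0,2)$ is called a *pair*. Condition R4, stated below, concerns only pairs. Given R1 and R2, condition R3 is automatic in three cases.

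1. *The allocation (4.1) of Fuh and Hu solves Problem A.* This is the case in which their theorem yields efficiency. Every used job owns an alternative, and by linear independence it owns exactly one.
2. *The sets $\Theta_1<\dots<\Theta_J$ are intervals, and $I_j(\theta,\lambda)$ strictly decreases in $\lambda<\theta$.* Two alternatives with the same owner would coincide, contrary to R2.
3. *At most two jobs are used*, as always happens when $J\le3$. There are then at most two alternatives, and job 1 cannot own both.

### 2.5. *The coefficients*

Define
$$L_a=L+\tfrac12d_a\log L,\qquad S_a=\ell(\theta)-\ell(\lambda_a),\qquad x_a=L_a-S_a,$$
where $S_a$ is frozen when job $j(a)$ ends. Thus $x_a$ is the evidence still needed against $\lambda_a$.

Fix a pair, with used jobs $h<i$, where $i$ owns $a$ and $b$ and $j(a)\le j(b)$. Put $x=(x_a,x_b)$ and $A_n=(I_{na},I_{nb})$ for a job $n$. Surplus evidence is represented by
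$$A_a=(-1,0),\quad A_b=(0,-1),\quad s_a=y_a,\quad s_b=y_b .$$
Let $\omega_n(x)=\det(A_n,x)$. For $n\le j(a)$, this functional has no drift during job $n$. Let $\sigma_n^2$ be its asymptotic variance per step. By R2 and R3, the used jobs up to $i$ and the alternatives they own form an invertible block triangular matrix $(I_{ja})$. In particular $\omega_i(A_h)\ne0$.

A *node* consists of a job $n$ with $i\le n\le j(a)$, and positive costs $s_v$ indexed by
$$\mathcal V_n=\{n+1,\dots,j(b)\}\cup\{a,b\}.$$
The root is job $i$ with the costs already defined. At a node, put
$$\alpha_\pm=\min\left\{\frac{s_v}{|\omega_n(A_v)|}:v\in\mathcal V_n,\ \pm\omega_n(A_v)>0\right\},\qquad s_v^\pm=s_v\mp\alpha_\pm\omega_n(A_v). \tag{2.3}$$
Both sets are nonempty because of the indices $a$ and $b$. Let $v_\pm$ attain the minimum. If $v_\pm$ is a job and $v_\pm\le j(a)$, then this job with the costs $s^\pm$ is a *child* of the node.

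R4. At every node, the two minimizers in (2.3) are unique and $\sigma_n>0$.

Then $s^\pm_v>0$ for all $v\neq v_\pm$, and $s^\pm_{v_\pm}=0$. The tree is finite and locally constant in $\theta$.

Let $Z$ be standard normal, with distribution function $\Phi$. Working from the leaves, define at each node
$$q=\Phi^{-1}\Big(\frac{\alpha_+}{\alpha_++\alpha_-}\Big),\qquad \bar t_\pm(w)=\Big(\frac{w}{\omega_n(A_{v_\pm})}\Big)^+,$$
$$G(w)=\sum_\pm\Big[\alpha_\pm(\pm w)^++\Psi_\pm\big(\sigma_{v_\pm}\bar t_\pm(w)^{1/2}\big)\Big],\qquad \Psi(\sigma)=EG\big(\sigma(Z-q)\big). \tag{2.4}$$
Here $\Psi_\pm$ is the function $\Psi$ of the corresponding child, and the term is omitted if there is no child. By induction, $\Psi(\sigma)$ is a nonnegative combination of $\sigma,\sigma^{1/2},\sigma^{1/4},\dots$, with a positive coefficient for each level of the tree. The coefficient of $\sigma$ is $(\alpha_++\alpha_-)\Phi'(q)$.

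With $\nabla_1$ denoting the gradient in the first argument, put
$$\gamma=I_{ia}\nabla_1I_i(\theta,\lambda_b)-I_{ib}\nabla_1I_i(\theta,\lambda_a),\qquad \mathcal I=\sum_{j<i}z_j\mathcal I_j,\qquad \nu^2=z_i\sigma_i^2+z_i^2\gamma^{\top}\mathcal I^{-1}\gamma .$$
Our benchmark is
$$R_N^*(\theta)=rL+\sum_{\rm pairs}\Psi_{\rm root}(\nu\sqrt L)+\beta\log L,\qquad \beta=\tfrac12\sum_ay_ad_a . \tag{2.5}$$
The middle sum equals $\sum_{k=1}^{l-1}\kappa_k(\theta)L^{2^{-k}}$, which defines the $\kappa_k$. All the coefficients introduced here are locally Lipschitz in $\theta$.

We shall also need coordinates at a node. Let $p$ be the job of its parent, with $p=h$ at the root, and put
$$t=\frac{\omega_p(x)}{\omega_p(A_n)},\qquad w=\omega_n(x),\qquad U(t,w)=EG\big(w+\sigma_n\sqrt{t^+}Z\big).$$
During job $n$, the process $(t,w)$ has drift $(-1,0)$. Since $|G(w)-G(w')|\le C(1+|w-w'|)$,
$$|U(t,w)-U(t',w')|\le C\Big(1+|w-w'|+\big|\sqrt{t^+}-\sqrt{t'^+}\big|\Big). \tag{2.6}$$

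### 2.6. *Related literature*

The regret criterion goes back to Lai and Robbins (1985), and the irreversible problem to Hu and Wei (1989). The closest results are the first-order theorems of Fuh and Hu (2000) and Chan, Fuh and Hu (2006, 2007). They allow more general chains than A1–A2, and the later papers also allow groups of jobs.

Finer results are known in sequential testing. Pollak (1978) proved almost optimality of mixture rules in one-parameter exponential families, where a term $\frac12\log\log$ appears; see also Fellouris and Tartakovsky (2012). Square-root terms caused by tied alternatives occur in Dragalin, Tartakovsky and Veeravalli (2000). Liu and Song (2026) give a second-order analysis of multiple testing. For general composite nulls, Degenne and Serré (2026) find the first-order rate and ask for the next term.

Keener (1984) and Lalley and Lorden (1986) study the finer steering of log likelihood ratios when experiments can be revisited. Iterated square roots arise in Bartroff's (2007) multistage tests, where they reflect sampling in batches.

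Several of our tools are borrowed. The quantile $q$ is the classical newsvendor solution. The volume argument in Lemma 3 is in the spirit of Rissanen (1984). Mixtures that depend on the null value are familiar from confidence sequences; see Kaufmann and Koolen (2021). The preliminary estimate in Section 4 follows Chan, Fuh and Hu. The Appendix combines Lindeberg's method with Poisson-equation corrections.

## 3. A lower bound for the regret

THEOREM 1. *Assume A1–A3 and let $\theta_0$ be regular. For every sufficiently small ball $B$ centered at $\theta_0$ and every safe strategy, there is $C<\infty$ such that*
$$\frac1{|B|}\int_B\big[R_N(\theta)-R_N^*(\theta)\big]\,d\theta\ge-C\qquad\text{for all }N. \tag{3.1}$$
*If $\Theta$ is finite, then $R_N(\theta_0)\ge R_N^*(\theta_0)-C$.*

Below, the constants $c,C>0$ may change from line to line. They do not depend on $N$, or on $\theta$ near $\theta_0$. Fix $\varepsilon>0$ so small that near $\theta_0$ we have $z_1>2\varepsilon$ and $\sum z_j<1/(2\varepsilon)$, and that all one-step log likelihood ratios are at most $1/(2\varepsilon)$. Call the counts $(n_j)$ *typical* if $n_1\ge\varepsilon L$ and $\sum n_j\le L/\varepsilon$. Put
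$$D_j=L^{-1/2}\max_{v\le j}|n_v-z_vL|,\qquad \xi=\sqrt L(\hat\theta-\theta).$$
A hat on any other quantity means that $\theta$ is replaced by $\hat\theta$.

Let $u_a$ be the final value of $-x_a$, and write $u_j=T_j$ for jobs. By R2 and (2.2), every strategy satisfies
$$\sum_{j\le l}\Delta_jE_\theta T_j=rL+\beta\log L+E_\theta\Big[\sum_ay_au_a+\sum_{j\le l}s_jT_j\Big]+O(1). \tag{3.2}$$
At a node, write $\mathcal L(s)=\sum_{v\in\mathcal V_n}s_vu_v$. Let $E'$ denote conditional expectation at the end of job $n$. At that moment, (2.2) and (2.3) give, for either sign,
$$x=\sum_{v\in\mathcal V_n}A_vE'u_v+O(1),\qquad E'\mathcal L(s)=\pm\alpha_\pm w+E'\mathcal L(s^\pm)+O(1). \tag{3.3}$$

The proof of Theorem 1 uses four lemmas.

LEMMA 1. *For each $n\ge1$ there is a random variable $\zeta\ge1$, each of whose $P_\theta$-moments is bounded uniformly in $n$ and $\theta\in\Theta$, with the following properties. Whenever $\sum n_j\le n/\varepsilon$, the function*
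$$\Xi(\lambda)=\ell(\theta)-\ell(\lambda)-\sum_jn_jI_j(\theta,\lambda)$$
*and its first two derivatives are bounded by $\zeta\sqrt n$ on $O$. If also $n_1\ge\varepsilon n$, then $|\hat\theta-\theta|\le C\zeta/\sqrt n$ and $0\le\ell(\hat\theta)-\ell(\theta)\le C\zeta^2$.*

PROOF. At a fixed $\lambda$, each derivative of $\Xi$ of order at most three is within a constant of a sum of $J$ martingales with bounded increments. By the Doob and Burkholder inequalities, its maximum over the counts has $p$th moment $O(n^{p/2})$. Integrate over $\lambda$ and apply Sobolev's inequality with $p>d$. This proves the first assertion. Since $\Xi(\theta)=0$, A3 then gives
$$\ell(\lambda)-\ell(\theta)\le C\zeta\sqrt n\,|\lambda-\theta|-cn|\lambda-\theta|^2\qquad(\lambda\in\Theta),$$
and the second assertion follows. □

Unless stated otherwise, $\zeta$ refers to $n=L$.

LEMMA 2. *Suppose that the counts are typical and that $\theta,\hat\theta$ are near $\theta_0$.*

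(i) *Up to the end of job $j(a)$, $\ |\hat x_a-x_a|\le C(\zeta^2+D_{j(a)}|\xi|)$.*

(ii) *For a pair $h<i$, up to the start of job $i$, the coordinate $w=\omega_i(x)$ satisfies*
$$\hat w=w-\sqrt L\,z_i\gamma^\top\xi+O(\zeta^2+D_{i-1}|\xi|).$$

PROOF. Let $e$ denote the error bound in the part being proved. The $C^2$ function $\theta'\mapsto K_{j(a)}(\theta,\lambda_a(\theta'))$ has a minimum at $\theta$. Hence, with $\delta_v=I_v(\theta,\hat\lambda_a)-I_v(\theta,\lambda_a)$,
$$L\sum_{v\le j(a)}z_v\delta_v=O(|\xi|^2).$$
Lemma 1 gives $\hat x_a-x_a=-\sum_v n_v\delta_v+O(\zeta^2)$. As $\delta_v=O(|\xi|/\sqrt L)$, replacing $n_v$ by $z_vL$ proves (i).

In (ii) the term of job $i$ is missing, so $\hat x_a-x_a=z_iL\delta_i+O(e)$. Therefore
$$(\hat x_a-z_iL\hat I_{ia})-(x_a-z_iLI_{ia})=-\sqrt L\,z_i\nabla_1I_i(\theta,\lambda_a)^\top\xi+O(e),$$
and likewise for $b$. Now $w=\omega_i(x-z_iLA_i)$ and $\hat w=\hat\omega_i(\hat x-z_iL\hat A_i)$. The two functionals differ by $O(|\xi|/\sqrt L)$, while
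$$x-z_iLA_i=O\big((D_{i-1}+\zeta)\sqrt L\big). \tag{3.4}$$
This proves (ii). □

Let $\mathbf P$ and $\mathbf E$ refer to the joint law under which $\theta$ is uniform on $B$.

LEMMA 3. *If a strategy is safe and $\mathbf ER_N(\theta)\le CL$, then $\mathbf Eu_a^-\le C'$ for every $a$.*

PROOF. Let $m=\lceil\varepsilon L\rceil$ and
$$\mathcal E=\{T_1\ge m,\ T_1+\dots+T_{j(a)}\le N/2\}.$$
For $\lambda\in\Theta_1$, (2.1) gives $P_\lambda(T_1<m)\le C/N$. The likelihood ratio on this event is at most $N^{1/2}$, so $P_\theta(T_1<m)\le CN^{-1/2}$. Together with Markov's inequality for the second condition, this yields $\mathbf P(\mathcal E^c)\le CN^{-1/2}$. Since $P_\theta(S_a\le-v)\le e^{-v}$, we have $\mathbf E(u_a^-)^2\le CL^2$. Thus $\mathbf E(u_a^-;\mathcal E^c)$ is bounded.

Let $\check\theta$ be the maximum likelihood estimate from the first $m$ observations of job 1. For $v\ge0$, put $\mathcal E_v=\mathcal E\cap\{\sqrt L|\check\theta-\theta|\le1+v\}$. A change of measure gives
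$$P_\theta(\mathcal E_v,\ u_a\le-v)\le NL^{d_a/2}e^{-v}P_{\lambda_a(\theta)}(\mathcal E_v). \tag{3.5}$$

By the rank theorem, there are smooth coordinates $(\theta',\theta'')$ near $\theta_0$, with $\theta''\in\mathbb R^{d_a}$, in which $\lambda_a$ depends only on $\theta'$. Integrate (3.5) first over $\theta''$. For a given $\check\theta$, the values of $\theta''$ allowed by $\mathcal E_v$ have volume at most $C(1+v)^{d_a}L^{-d_a/2}$. Also $P_{\lambda_a}(\mathcal E)\le C/N$, by (2.1) and continuity in $\lambda$. Hence
$$\mathbf P(\mathcal E_v,\ u_a\le-v)\le C(1+v)^{d_a}e^{-v}.$$
Lemma 1 gives $\mathbf P(\mathcal E\setminus\mathcal E_v)\le C(1+v)^{-2}$. Integration over $v$ completes the proof. □

LEMMA 4. *For each node there are constants $K,C$ such that, under $P_\theta$ and for every strategy,*
$$E_\theta\big[\mathcal L(s)+K(u_a^-+u_b^-)\,\big|\,\text{the past at the start of job }n\big]\ge U(t,w)-C,$$
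*where $(t,w)$ is evaluated at the start of job $n$.*

PROOF. We use induction from the leaves. Take $K$ larger than the constants of the children and than twice every entry of $s$ and $s^\pm$. Let $Y$ be the conditional expectation of $\mathcal L(s)+K(u_a^-+u_b^-)$ at the *end* of job $n$. By Theorem 3(i) of the Appendix, it suffices to show that at that moment
$$Y\ge\max\{G(w),c|t|\}-C .$$

We have $Y\ge c\sum_vE'|u_v|$, so the first relation in (3.3) gives $Y\ge c|t|-C$.

For the other bound, suppose that $w\ge0$; the opposite case is symmetric. By (3.3),
$$Y\ge\alpha_+w+E'\big[\mathcal L(s^+)+K(u_a^-+u_b^-)\big]-C.$$
The bracket is nonnegative, which settles the case without a child.

Suppose that $v=v_+$ is a child, and let $T$ be the time spent on the jobs strictly between $n$ and $v$. These jobs contribute at least $cT$ to the bracket. At the start of job $v$, the child's first coordinate $t'$ satisfies $|t'-\bar t_+(w)|\le CT$. By the induction hypothesis and Theorem 3(iv), the conditional mean of the bracket is at least
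$$E'\big[cT+\Psi_+(\sigma_v\sqrt{t'^+})\big]-C\ \ge\ \Psi_+\big(\sigma_v\bar t_+(w)^{1/2}\big)+E'\big[cT-C\sqrt T\big]-C .$$
Since $cT-C\sqrt T$ is bounded below, $Y\ge G(w)-C$. □

PROOF OF THEOREM 1. We need only consider large $N$ for which the left side of (3.1) is negative. Then Lemma 3 applies. The root sets $\mathcal V_i$ of different pairs are disjoint. By (3.2) and Lemmas 3 and 4, it is therefore enough to prove, for each pair, that at the start of job $i$
$$\mathbf E\,U(t,w)\ge\mathbf E\,\Psi(\nu\sqrt L)-C. \tag{3.6}$$

*Step 1: the earlier processing times.* By (3.2) and Lemma 3,
$$\mathbf E\Big[\sum_a|u_a|+\sum_{j\le l\text{ unused}}T_j\Big]\le C\sqrt L.$$
By (2.2), $\mathbf E|S_a-\sum_jT_jI_{ja}|\le C\sqrt L$. Inverting the matrix $(I_{ja})$ of the used jobs up to $i$ gives $\mathbf ED\le C$, where $D=D_{i-1}$.

Let $\hat\delta=\sqrt L\operatorname{dist}(\hat\theta,B^c)$. Let $\mathcal A$ be the event that the counts are typical, $\hat\delta\ge1$, and $-\nabla^2\ell\succeq cL\,\mathrm{Id}$ throughout $B$. This event depends only on the data. For finite $\Theta$, take $\hat\theta=\theta$ in this proof, keep only the first condition, and omit Step 2.

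The counts are atypical with probability $O(L^{-1/2})$, because $\mathbf ED\le C$. For typical counts and small $B$, Lemma 1 shows that the Hessian condition holds unless $\zeta\ge c\sqrt L$. Furthermore,
$$(1+\hat\delta)^{-2}\le(1+|\xi|)^2\big(1+\sqrt L\operatorname{dist}(\theta,B^c)\big)^{-2}.$$
Integrating over $B$, we obtain
$$\mathbf E\big[(1+\hat\delta)^{-2};\text{ typical counts}\big]\le CL^{-1/2},\qquad \mathbf P(\mathcal A^c)\le CL^{-1/2}. \tag{3.7}$$

*Step 2: the posterior law.* On $\mathcal A$, the posterior density of $\xi$ is proportional to $g(\xi)=1_B(\theta)e^{\ell(\theta)-\ell(\hat\theta)}$. Here $g\le e^{-c|\xi|^2}$ and $\int g\ge c$. The third derivatives of $\ell$ are $O(L)$, so Taylor's formula gives
$$\big|g(\xi)-e^{-\xi^\top\hat{\mathcal I}\xi/2}\big|\le C\rho\,e^{-c|\xi|^2},\qquad \rho=\big\|L^{-1}\nabla^2\ell(\hat\theta)+\hat{\mathcal I}\big\|+L^{-1/2}+(1+\hat\delta)^{-2}. \tag{3.8}$$
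The norm in $\rho$ is at most $C(D+\zeta)/\sqrt L$. By (3.7), $\mathbf E(\rho;\mathcal A)\le C/\sqrt L$.

The posterior moments of $\xi$ are bounded on $\mathcal A$. Moreover, $\hat D$ depends only on the data and $|D-\hat D|\le C|\xi|$. Consequently $\mathbf E(D|\xi|;\mathcal A)\le C$.

*Step 3: conclusion.* On $\mathcal A$, (2.6), (3.4), Lemma 2(ii) and the Lipschitz dependence of the coefficients on $\theta$ give
$$U(t,w)\ge\hat U\big(\hat z_iL,\ \hat w+\sqrt L\,\hat z_i\hat\gamma^\top\xi\big)-C(\zeta^2+D+D|\xi|).$$
The last term has bounded mean on $\mathcal A$. Given the data, the first term on the right is a function of $\xi$ that differs from its value at zero by at most $C\sqrt L(1+|\xi|)$. By (3.8), replacing the posterior law by $N(0,\hat{\mathcal I}^{-1})$ changes its mean by at most $C\sqrt L\rho$. Under that normal law, Theorem 3(iv) bounds the mean by
$$E\hat G(\hat w+\hat\nu\sqrt LZ)\ge\hat\Psi(\hat\nu\sqrt L)-C\ge\Psi(\nu\sqrt L)-C(1+|\xi|).$$
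On $\mathcal A^c$, use $U\ge0$, $\Psi(\nu\sqrt L)\le C\sqrt L$ and $\mathbf P(\mathcal A^c)\le CL^{-1/2}$. This proves (3.6). □

The strategy of Fuh and Hu leaves job $j$ when $\int e^\ell dF_j>N\sup_{\Theta_j}e^\ell$, where $F_j$ is a fixed distribution.

COROLLARY 1. *Assume A1–A3. If the $F_j$ have bounded densities on $\Theta\subset\mathbb R^d$, then at each regular $\theta$ that strategy has $R_N(\theta)\ge rL+\frac12dr\log L-C$.*

PROOF. The strategy is safe by Ville's inequality, and we may assume $R_N(\theta)\le CL$. At the end of job $j(a)$, the variable $Y=\int e^{\ell(\theta')-\ell(\theta)}F_{j(a)}(d\theta')$ is at least $Ne^{-S_a}$ on $\mathcal E$. By Lemma 1,
$$E_\theta(Y;\mathcal E_v)\le\int P_{\theta'}\big(\sqrt L|\check\theta-\theta|\le1+v\big)F_{j(a)}(d\theta')\le C(1+v)^dL^{-d/2}.$$
Use Markov's inequality in place of (3.5). The proof of Lemma 3 then works at the single point $\theta$, with $d$ in place of $d_a$. Apply (3.2) with the same replacement. □

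## 4. Construction of a strategy attaining the bound

Each job is processed in two phases. A planned phase steers the log likelihood ratios, and a testing phase makes the strategy safe.

*The tests.* Let $F_0$ be a distribution with support $\Theta$. Cover the regular set by countably many open balls, each with closure inside a neighborhood as in Section 2.4. For each ball, each of its maps $\lambda_a$, and each $\lambda\in\Theta$, take the distribution on the ball with density proportional to
$$\big(1+\sqrt L\,|\lambda-\lambda_a(\theta')|\big)^{-d-1}. \tag{4.1}$$
Let $F_\lambda$ be a mixture of $F_0$ and these distributions, with fixed positive weights. For finite $\Theta$, take $F_\lambda=F_0$. Put
$$\Lambda(\lambda)=\int e^{\ell(\theta')-\ell(\lambda)}F_\lambda(d\theta').$$
The testing phase of job $j<J$ ends as soon as $\Lambda(\lambda)\ge N$ for all $\lambda\in\bar\Theta_j$. It may take no observations.

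*A preliminary allocation.* Let $\tilde\theta$ be the maximum likelihood estimate from the first $\lceil\sqrt L\rceil$ observations of job 1. Let $\tilde l+1$ be the first job with $\Delta_j(\tilde\theta)\le L^{-1/8}$. Solve Problem A at $\tilde\theta$ with $\tilde l$ in place of $l$. Truncate the coordinates of the solution at $L$ and call the result $\tilde z$, with $\tilde z_j=0$ for $j>\tilde l$.

*The plan.* At a node with job $n$, put $\Gamma=\Gamma_++\Gamma_-$, where for $v=v_\pm$
$$\Gamma_\pm(w)=\bar t_\pm(w)A_v-\frac{q_v\sigma_v\bar t_\pm(w)^{1/2}}{\omega_v(A_n)}A_n. \tag{4.2}$$
Here $q_v$ is the quantile of the child, and the second term is omitted if there is no child. Note that $\omega_n(\Gamma(w))=w$. Define a statistic $H$ for job $j$ as follows.

(a) If $j$ owns exactly one alternative $a$, then $H=x_a/I_{ja}$.

(b) If $j=h$ begins a pair, then $H=(\omega_i(x)+q\nu\sqrt L)/\omega_i(A_h)$, with the quantile $q$ of the root.

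(c) If $j=n$ is the job of the current node, then $H$ is defined by $x-\Gamma(w)=HA_n$. The first current node of a pair is its root. When this planned phase ends, the sign of $\hat w$ selects $v_+$ or $v_-$. The corresponding child, if there is one, becomes current.

(d) If $j$ has been selected in this way and $j>j(a)$, then $H=x_b/I_{jb}$.

(e) Otherwise $H=z_jL-n_j$, with $z_j=0$ for $j>l$.

The planned phase ends at the first count $n_j\ge\tilde z_jL-L^{0.9}$ at which $\hat H\le0$, and at the latest when $n_j\ge\tilde z_jL+L^{0.9}$. The roles of the jobs are read from $\tilde\theta$, and $\hat H$ uses the current $\hat\theta$. If either estimate is not regular, or if they assign different roles, put $\hat H=0$. At a regular point, $z$ and the binding alternatives are unique up to labeling, so these rules are unambiguous.

Job $J$ receives the remaining time, and all processing stops at time $N$.

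THEOREM 2. *Under A1–A3, this strategy has the following properties.*

(i) *It is safe, and the supremum in (2.1) is at most 1.*

(ii) *$\limsup_N R_N(\theta)/\log N\le r(\theta)$ for every $\theta\in\Theta$.*

(iii) *$R_N(\theta)\le R_N^*(\theta)+O(1)$ at every regular $\theta$, uniformly on compact sets of regular points.*

In the proof, $Y=O_*(m)$ means that each moment of $|Y|/m$ is bounded uniformly in $N$. When a relation is asserted over a range of counts, the supremum of the error is meant. An event is *negligible* if its probability is $O(L^{-p})$ for every $p$.

PROOF OF THEOREM 2. (i) Under $\lambda\in\Theta_j$, the process $\Lambda(\lambda)$ is a nonnegative martingale with mean one. By Ville's inequality, job $j$ is abandoned with probability at most $1/N$. In particular, the jobs after the first optimal one contribute $O(1)$ to the regret.

(ii) Let $\theta\in\Theta_{l+1}$ with $l\ge1$. For every $\delta>0$ there is $\eta_\delta=O_*(1)$ such that, for all counts and all $\lambda\in\Theta$,
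$$\log\Lambda(\lambda)\ge\sum_vn_v\big[I_v(\theta,\lambda)-\delta\big]-\eta_\delta. \tag{4.3}$$
To see this, restrict $F_0$ to a small ball about $\theta$ and replace $\lambda$ by the nearest point of a fine finite net. By A2, each replacement costs an arbitrarily small amount per observation. Then apply the last assertion of (2.2).

The point $\theta$ lies outside the compact set $\bigcup_{j\le l}\bar\Theta_j$, so every $I_v(\theta,\cdot)$ is bounded away from zero on that set. By (4.3), $T_j=O_*(L^2)$ for $j\le l$. Negligible events therefore contribute $o(1)$ to $E_\theta T_j$.

Lemma 1 with $n=\sqrt L$ gives $\tilde\theta-\theta=O_*(L^{-1/4})$. Outside a negligible event, $|\tilde\theta-\theta|\le L^{-1/5}$ and hence $\tilde l=l$. The coefficients of Problem A at $\tilde\theta$ and at $\theta$ then have ratios tending uniformly to one. So at $\theta$, the vector $\tilde z$ has cost $r+o(1)$ and satisfies the constraints with right side $1-o(1)$. By (4.3), each of the first $l$ testing phases lasts at most $C(\delta L+\eta_\delta)+o(L)$. Letting $\delta\downarrow0$ proves (ii).

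(iii) Let $\theta$ be regular. All the constants below are locally uniform in $\theta$. Since $T_j=O_*(L^2)$ for $j\le l$, it suffices to verify the pathwise relations below outside negligible events. We may thus suppose that the estimates are near $\theta$ and that job $l$ ends before time $N$. Whenever the prescription (c) breaks down, we regard the sign $+$ as selected.

*Step 1: the testing phases.* By the rank theorem, within one of the covering balls the set $\{\theta':|\lambda_a(\theta')-\lambda|\le e\}$ has volume at most $Ce^{d-d_a}$. The integral of (4.1) is therefore at most $CL^{-(d-d_a)/2}$. With $e=|\lambda-\lambda_a(\theta)|$, it follows that
$$F_\lambda\{\theta':|\theta'-\theta|\le L^{-1/2}\}\ge cL^{-d_a/2}(1+\sqrt L\,e)^{-d-1}.$$
For typical counts, Lemma 1 gives $\ell(\theta')\ge\ell(\theta)-C\zeta$ on this ball.

During job $j$, take $\lambda\in\bar\Theta_j$, and let $\lambda_a$ be the nearest binding alternative with deadline $j$. By R1 and Lemma 1,
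$$\ell(\lambda_a)-\ell(\lambda)\ge cLe^2-C(D_j+\zeta)\sqrt L\,e .$$
Combining these bounds and minimizing over $e$, we obtain
$$\inf_{\lambda\in\bar\Theta_j}\log\Lambda(\lambda)\ge L-\max_{a:\,j(a)=j}x_a-C(D_j+\zeta)^2. \tag{4.4}$$
If no alternative has deadline $j$, R1 gives instead the lower bound $(1+c)L-C(D_j+\zeta)\sqrt L$.

Suppose that the planned phase ends with $D_j=O_*(1)$, and with $x_a^+=O_*(1)$ for each $a$ with deadline $j$. By (2.2), $k$ further observations reduce these $x_a$ by at least $ck-O_*(1)$, simultaneously for all $k$. For $k\le\sqrt L$, they increase $D_j$ by at most one. By (4.4), the testing phase then lasts $O_*(1)$ periods.

*Step 2: the planned phases.* For a pair, put $M=z_i\gamma^\top\mathcal I^{-1}\nabla\ell(\theta)$. We show by induction on $j\le l$ that $T_j=z_jL+O_*(\sqrt L)$, that the testing phase lasts $O_*(1)$, and that at the end of job $j$
$$H=O_*(1)\ \text{ in cases (a), (c), (d)},\qquad \omega_i(x)=M-q\nu\sqrt L+O_*(1)\ \text{ in case (b)}. \tag{4.5}$$
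In case (c) we also show that, for the selected sign,
$$x=\Gamma_\pm(w)+O_*(1). \tag{4.6}$$

Assume these statements for the earlier jobs. Lemma 1 gives
$$x_a=\sum_{v\le j(a)}(z_vL-n_v)I_{va}+O(\zeta\sqrt L),$$
and Lemma 2(i) gives $\hat x_a-x_a=O_*(\sqrt L)$. Substituting in (a)–(e), we find in every case that
$$\hat H=z_jL-n_j+O_*(\sqrt L)$$
throughout the permitted range of $n_j$. Since $(\tilde z_j-z_j)L=O_*(L^{3/4})$, the limits $\tilde z_jL\pm L^{0.9}$ affect the stopping time only on a negligible event. Thus the planned phase ends at $n_j=z_jL+O_*(\sqrt L)$. For an unused job in case (e), it has length zero.

At the end of the phase, and one step before, we therefore have $D_j=O_*(1)$. In cases (a), (c) and (d), the relevant coordinates of $x$ are $O_*(\sqrt L)$, and by Lemma 2(i) they are estimated with error $O_*(1)$. The coefficients are Lipschitz in $\theta$, and $|\Gamma(w)-\Gamma(w')|\le C(1+|w-w'|)$. Hence $\hat H=H+O_*(1)$ at these two moments.

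In case (b), expanding $\nabla\ell(\hat\theta)=0$ gives $\sqrt L\,\xi=\mathcal I^{-1}\nabla\ell(\theta)+O_*(1)$. By Lemma 2(ii),
$$\hat H=H-M/\omega_i(A_h)+O_*(1).$$

Both $H$ and $M$ have bounded increments. So (4.5) holds at the end of the planned phase whenever $\hat H$ was positive one step earlier.

The remaining possibility is an unused job in case (c) or (d) whose planned phase ends at once. Then $H\le O_*(1)$. Apply (4.6) to the job that selected it, noting that the intervening jobs took $O_*(1)$ periods. This gives
$$H\ge\bar t_\pm-C\bar t_\pm^{1/2}-O_*(1)\ge-O_*(1),$$
so (4.5) holds again.

In case (c), the signs of $w$ and $\hat w$ can differ only if $w=O_*(1)$. Thus (4.5) implies (4.6).

It remains to check the hypothesis of Step 1 for alternatives with deadline $j$. For an alternative outside the pairs, use (4.5) in case (a). For a pair, the last visited node has its job no later than $j(a)$, and there $x=\bar t_\pm A_v+O_*(1)$. If $v$ is $a$ or $b$, both coordinates of $A_v$ are nonpositive. If $v>j(a)$ is a job, the first coordinate is zero, and the second is dealt with by case (d).

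Step 1 now shows that the testing phase lasts $O_*(1)$. It therefore preserves (4.5) and (4.6), and the induction is complete.

*Step 3: the regret.* By Step 2, the terms in the bracket of (3.2) that belong to no root set $\mathcal V_i$ are $O_*(1)$.

Consider a node, and let $\mathcal E$ be the event that it is visited. We claim that
$$E_\theta[\mathcal L(s);\mathcal E]\le E_\theta[U(t,w);\mathcal E]+C, \tag{4.7}$$
where $(t,w)$ is taken at the start of its job $n$. We argue from the leaves. Split $\mathcal E$ according to the selected sign and use (3.3).

If that sign has no child, then $\mathcal L(s^\pm)=O_*(1)$, because $s^\pm_{v_\pm}=0$ and every other $u_v$ is $O_*(1)$.

If it has a child $v$, the intervening jobs cost $O_*(1)$. By (4.2) and (4.6), the child starts within $O_*(1)$ of the coordinates $(\bar t_\pm,-q_v\sigma_v\bar t_\pm^{1/2})$. At that point its function $U$ equals $\Psi_\pm(\sigma_v\bar t_\pm^{1/2})$.

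The induction hypothesis, (2.4) and (2.6) now bound the left side of (4.7) by $E_\theta[G(w);\mathcal E]+C$, with $w$ taken at the end of job $n$. At that moment (4.6) gives $|t|\le C|w|+O_*(1)$. Theorem 3(ii) proves (4.7).

At the start of job $i$, we have $t=z_iL+O_*(\sqrt L)$ and $w=M-q\nu\sqrt L+O_*(1)$. Thus at the root
$$E_\theta\mathcal L(s)\le E_\theta f(M)+C,\qquad f(m)=U(z_iL,\ m-q\nu\sqrt L).$$
Gaussian smoothing gives $|f^{(k)}|\le CL^{(1-k)/2}$ for $1\le k\le4$. The contribution of job $j<i$ to $M$ has mean zero and variance $z_i^2\gamma^\top\mathcal I^{-1}\mathcal I_j\mathcal I^{-1}\gamma$ per step in stationarity. Also $E_\theta|T_j-z_jL|\le C\sqrt L$.

Apply Theorem 3(iii) conditionally to the jobs $i-1,\dots,1$ in turn. Translation and further Gaussian smoothing preserve the bounds on $f$. We obtain
$$E_\theta f(M)=EG\big(\nu\sqrt L(Z-q)\big)+O(1)=\Psi(\nu\sqrt L)+O(1).$$
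Together with (3.2) and part (i), this proves (iii). □

REMARK. We make no claim about higher-order terms at irregular points. In particular, the case in which one job owns three or more alternatives remains open.

## 5. Examples

*All the fractional powers occur.* Let $J\ge3$, $l=J-1$, $\psi=\pi/(4J)$ and $\varphi_n=\pi/4+(n-\frac32)\psi$. The observations from each job are i.i.d. vectors of independent bits, indexed by $e\in\{a,b,1,\dots,l-1\}$.

The parameter space consists of $\theta$ and the points $\lambda_e$. Under $\theta$ all bits are fair. Under $\lambda_e$, bit $e$ has a success probability above $\frac12$ and the other bits are fair. Choose these probabilities, job by job, so that
$$I_n(\theta,\lambda_a)=\cos\varphi_n,\qquad I_n(\theta,\lambda_b)=\sin\varphi_n,\qquad I_n(\theta,\lambda_j)=2\quad(j<l).$$
Job $j<l$ pays $K(\text{bit }j-\frac12)$, job $l$ pays $K(\text{bit }a+\text{bit }b-1)$, and job $J$ pays 1. For large $K$ we have $\Theta_j=\{\lambda_j\}$ for $j<l$, $\Theta_l=\{\lambda_a,\lambda_b\}$ and $\Theta_J=\{\theta\}$. Also $\Delta_n(\theta)=1$ for $n\le l$.

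Problem A and its dual are solved by
$$z_1=z_2=y_a=y_b=\frac1{\sqrt2\cos(\psi/2)},\qquad z_n=0\quad(n>2).$$
Only $\lambda_a$ and $\lambda_b$ bind, and jobs 1 and 2 form a pair.

Put $A_n^\perp=(-\sin\varphi_n,\cos\varphi_n)$ and $y^{(n)}=A_n-\tan(\psi/2)A_n^\perp$. Suppose that a node with job $n$ has $(s_a,s_b)=y^{(n)}$ and $s_v=1-y^{(n)}\cdot A_v$ for jobs $v$, as the root does. The only index with $\omega_n(A_v)<0$ is $b$. The other ratios in (2.3) are
$$\tan\frac{(v-n)\psi}2+\tan\frac\psi2\ \text{ for a job }v>n,\qquad \cot\varphi_n+\tan\frac\psi2\ \text{ for }a .$$
For $n<l$ the unique minimizer is job $n+1$, and the new costs are those given by $y^{(n+1)}$. Each $\sigma_n$ is positive, since the bits are independent.

Hence $\theta$ is regular, and its tree is the path $2,3,\dots,l$. By Theorems 1 and 2, the least regret of a safe strategy at $\theta$ is
$$\frac{\sqrt2\,\log N}{\cos(\psi/2)}+\kappa_1(\log N)^{1/2}+\kappa_2(\log N)^{1/4}+\dots+\kappa_{J-2}(\log N)^{2^{-(J-2)}}+O(1),$$
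with every $\kappa_k>0$.

*The effect of dimension.* Let $J=2$ and $\Theta=[\frac14,\frac34]^d$. Each observation consists of $d$ independent bits with means $\theta_1,\dots,\theta_d$. Job 1 pays the first bit, and job 2 pays $\frac12$. Every interior point with $\theta_1<\frac12$ is regular, and its binding alternative $(\frac12,\theta_2,\dots,\theta_d)$ has rank $d-1$. The optimal coefficient of $\log\log N$ is therefore $r/2$. The strategy in Corollary 1 pays at least $dr/2$.

*Adaptive testing.* In the finite up-and-down chain of Fuh and Hu's Section 5, the transition probabilities are logistic functions of the ability $\theta\in[-4,4]$. Assumptions A1–A3 hold provided $\Theta_1\ne\varnothing$. Consider a regular ability whose binding alternatives are locally fixed end points of the sets $\Theta_j$. Every $d_a$ equals one. If there is no pair, the optimal regret in the sense of Theorems 1 and 2 is
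$$r(\theta)\big(\log N+\tfrac12\log\log N\big)+O(1).$$
Otherwise the fractional powers in (2.5) are added.

## APPENDIX

**Normal approximation at stopping times.** Consider a uniformly ergodic chain $X_k$. Let $(t_k,w_k)$ start at any $(t_0,w_0)$, with increments given by a bounded function of $(X_{k-1},X_k)$ that has stationary mean $(-1,0)$. Let $\sigma^2$ be the asymptotic variance of $w_k$. Let $G$ and $\Psi$ be as in (2.4), and put $U(t,w)=EG(w+\sigma\sqrt{t^+}Z)$.

THEOREM 3. *Let $\tau$ be a bounded stopping time and let $c,K>0$. In (i) and (ii), assume $\sigma>0$.*

(i) $E\max\{G(w_\tau),c|t_\tau|\}\ge U(t_0,w_0)-C$.

(ii) *If $|t_\tau|\le K|w_\tau|+\eta$ for a random variable $\eta\ge0$, then $EG(w_\tau)\le U(t_0,w_0)+C(1+E\eta)$.*

(iii) *Let $w_0=0$, let $n\le KL$ be a nonnegative integer, and let $|f^{(k)}|\le KL^{(1-k)/2}$ for $1\le k\le4$. Then*
$$|Ef(w_\tau)-Ef(\sigma\sqrt nZ)|\le C\big(1+E|\tau-n|/\sqrt L\big).$$

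(iv) *$EG(m+sZ)\ge\Psi(s)-C$ for all real $m$ and all $s\ge0$.*

*The constants depend only on $c$, $K$, the ergodicity and increment bounds, upper bounds for the coefficients of $G$, and lower bounds for $\alpha_\pm$ and, in (i) and (ii), for $\sigma$.*

PROOF. We begin with a Taylor formula. By the Poisson equation, there is a bounded $\chi$ such that $Y_k=(t_k,w_k)+\chi(X_k)$ has increments $(-1,0)$ plus bounded martingale differences. Let $v(X_k)$ be the conditional variance of the next increment of the second coordinate. Its stationary mean is $\sigma^2$. Choose a bounded $\chi_2$ with $P\chi_2-\chi_2=\sigma^2-v$, where $P$ is the transition operator.

For a smooth $V(t,w)$, put $\mathcal DV=-V_t+\frac12\sigma^2V_{ww}$ and
$$W_k=V(Y_k)+\tfrac12\chi_2(X_k)V_{ww}(Y_k).$$
Expanding about $Y_k$ gives
$$E(W_{k+1}-W_k\mid\text{past})=\mathcal DV(Y_k)+O\big(\mathcal RV(Y_k)\big). \tag{A.1}$$
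Here $\mathcal RV$ is the supremum of $|V_{tt}|+|V_{tw}|+|V_{www}|+|V_{tww}|$ over the range of one step. If $\nabla V$ and $V_{ww}$ are bounded, then so is $W_k-V(t_k,w_k)$.

*Proof of (iii).* Here we may take $t_k=n-k$. With $V=f(w)$, the right side of (A.1) is $O(L^{-1/2})$. Summing from $\tau\wedge n$ to $\tau$, and from $\tau\wedge n$ to $n$, gives
$$|Ef(w_\tau)-Ef(w_n)|\le C\big(1+E|\tau-n|/\sqrt L\big).$$
With $V=Ef(w+\sigma\sqrt tZ)$, we have $\mathcal DV=0$ and $\mathcal RV=O(1/L)$. Summing over $n$ steps gives $Ef(w_n)=Ef(\sigma\sqrt nZ)+O(1)$.

*Proof of (i) and (ii).* A bounded change in $G$ does not affect these statements. After modifying $G$ on $[-1,1]$, we may assume that it is smooth, with $|G'|\le C$ and $|G''(w)|\le C(1+|w|)^{-3/2}$. Treating the cases $|e|\le(1+|w|)/2$ and $|e|>(1+|w|)/2$ separately, we find
$$|G(w+e)-G(w)-G'(w)e|\le\frac{Ce^2}{1+|w|},\qquad\text{and hence}\qquad |U(t,w)-G(w)|\le\frac{Ct^+}{1+|w|}. \tag{A.2}$$

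Let $\tau_0$ be the first $k\ge0$ with $t_k\le t_*$, where $t_*$ is a large constant. We claim that
$$\big|EU(t_{\tau\wedge\tau_0},w_{\tau\wedge\tau_0})-U(t_0,w_0)\big|\le C. \tag{A.3}$$
For $t\ge1$, put $u=w/(\sigma\sqrt t)$ and $Q(t,w)=(3+u^2)^{-1/8}$. Direct calculation gives
$$\mathcal DQ=-\frac{(3+u^2)^{-9/8}}{8t}\Big[1+u^2-\frac{9u^2}{4(3+u^2)}\Big]\le-\frac{Q}{32t},$$
and $\mathcal RQ\le Ct^{-3/2}Q$ for large $t$.

On the other hand, $\mathcal DU=0$. So each derivative in $\mathcal RU$ is a constant multiple of the convolution of $G''$ with the first or second derivative of the $N(0,\sigma^2t)$ density. Those derivatives are bounded at a point $e$ by $Ct^{-1}(1+|e|/\sqrt t)^{-1/4}$. Since
$$1+|w|/\sqrt t\le(1+|w-y|/\sqrt t)(1+|y|)\qquad\text{and}\qquad\int(1+|y|)^{1/4}|G''(y)|\,dy\le C,$$
we obtain $\mathcal RU\le CQ/t$.

Choose a large constant $K_1$, and then a large $t_*$. For both functions $V=\pm U+K_1Q$, the right side of (A.1) is nonpositive before $\tau_0$. As $Q$ is bounded, optional stopping proves (A.3).

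On $\{\tau<\tau_0\}$, write $(t,w)=(t_\tau,w_\tau)$ and fix a large constant $K_2$. If $t\le K_2(1+|w|)$, then $U\le G+C$ by (A.2). Otherwise $U\le C(1+|w|+\sqrt t)\le ct+C$. So $\max\{G,c|t|\}\ge U-C$ on this event. Under the hypothesis of (ii), (A.2) also gives $G\le U+C(1+\eta)$.

On $\{\tau\ge\tau_0\}$, let $E'$ denote conditional expectation at $\tau_0$. Put $w=w_{\tau_0}$ and $m=E'(\tau-\tau_0)$. By (A.2) and (2.2),
$$U(t_{\tau_0},w)=G(w)+O(1),\qquad |E'G(w_\tau)-G(w)|\le C\Big(1+\frac m{1+|w|}\Big),\qquad m\le E'|t_\tau|+C .$$
For (i), if $m\le K_2(1+|w|)$, then $E'G(w_\tau)\ge G(w)-C$. Otherwise $cE'|t_\tau|\ge G(w)-C$.

For (ii), the hypothesis gives $m\le K|w|+C\sqrt{1+m}+E'\eta$. Hence $m\le C(1+|w|+E'\eta)$, and so $E'G(w_\tau)\le G(w)+C(1+E'\eta)$.

Combining the two events with (A.3) proves (i) and (ii).

*Proof of (iv).* For bounded $s$, use $G\ge0$. For large $s$, write $m=-sq'$. Then
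$$EG(m+sZ)=s\,h_0(q')+\sum_{k\ge1}s^{2^{-k}}h_k(q'),$$
where the sum is finite. Each $h_k$ is Lipschitz, being a Gaussian smoothing of a Hölder function. The function
$$h_0(q')=E\big[\alpha_+(Z-q')^++\alpha_-(Z-q')^-\big]$$
has a positive second derivative and attains its minimum at $q$. With $e=|q'-q|$, it follows that
$$EG(m+sZ)-\Psi(s)\ge c's\min(e^2,e)-C\sqrt s\,e$$
for some $c'>0$. For large $s$, the right side is bounded below uniformly in $s$ and $e$. □
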